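# Simultaneous minimaxity for linear combinations of nonnegative normal means

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider $k$ independent normal variables with unit variances and nonnegative means. For each fixed linear combination of the means, Kubokawa (2012) found a prior, depending on the coefficients, whose generalized Bayes estimator is admissible and minimax. We ask what a single estimator of the mean vector can achieve if it must be minimax for all linear combinations at once. For $k\ge 11$, no estimator with nonnegative components, and hence no posterior mean under a prior on the orthant, is minimax even for the $k$ means and their sum. If negative estimates are allowed, the unbiased estimator can be improved, but only slightly. As $k\to\infty$, the largest possible reduction of its total squared error risk $k$ has the exact order $\sqrt{k}\,(\log k)^{3/2}/\log\log k$. For coordinatewise estimators the exact order is $(\log k)^3$. Both orders are attained at the origin by explicit estimators.

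**Keywords and phrases:** generalized Bayes estimator, Markov inequality, matrix quadratic loss, minimaxity, restricted parameters.

**Contents**

1. Introduction
2. Non-minimaxity of range-preserving estimators
3. How much risk can be saved?
4. Estimators attaining the bounds

## 1. Introduction

A sign restriction on a normal mean can be exploited without losing minimaxity, as Katz (1961) showed with the uniform prior on a half-line. Hartigan (2004) proved that, under total squared error, the uniform prior on a convex set improves on the unbiased estimator in any dimension. Linear combinations behave differently. Shinozaki and Chang (1999) showed that the maximum likelihood estimator of $k$ nonnegative means improves on the unbiased estimator for every linear combination if and only if $k\le4$; see also Fernández, Rueda and Salvador (2000) and, recently, Freyberger and Kappenberg (2026). Kubokawa (2012) showed that the uniform prior already fails for the sum of two means. Kubokawa and Strawderman (2010, 2011) gave minimaxity conditions for one or several combinations, with particular attention to these two estimators.

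Kubokawa (2012) also supplied a remedy in the normal case: for each coefficient vector there is a prior which yields an admissible and minimax estimator. That prior changes with the coefficients. An estimate of the mean vector, however, is often reported before anyone knows which combinations will be formed from it. This paper asks whether one prior can serve all combinations and, if not, how much use can still be made of the restriction.

Let $X\sim\mathcal N_k(\mu,I)$, where $\mu\in D=[0,\infty)^k$. The estimator $a^\top X$ is minimax for $a^\top\mu$ under squared error (Kubokawa, 2012, Proposition 2.1). Thus, for an estimator $\delta=\delta(X)$ of $\mu$, the combination $a^\top\delta$ is minimax if and only if

$$
E_\mu[(a^\top\delta-a^\top\mu)^2]\le\|a\|^2\qquad\text{for all }\mu\in D. \tag{1.1}
$$

By Fatou's lemma, it does not matter whether the boundary of $D$ is included. We call $\delta$ *simultaneously minimax* if (1.1) holds for every $a\in\mathbb R^k$, and denote the class of such estimators by $\mathcal S_k$. This is minimaxity under matrix quadratic loss in the sense of Matsuda and Strawderman (2022). If $\mu$ were unrestricted, only $X$ would have this property. The value of the restriction can therefore be measured by

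$$
\Delta(\mu,\delta)=k-E_\mu\|\delta-\mu\|^2,\qquad G_k=\sup_{\delta\in\mathcal S_k}\ \sup_{\mu\in D}\Delta(\mu,\delta).
$$

Let $G_k^{\rm c}$ be the same supremum over *coordinatewise* estimators in $\mathcal S_k$, whose $i$th component depends on $X_i$ only. For comparison, the maximum likelihood estimator saves $k/2$ at the origin.

In Section 2, we show that for $k\ge11$ no estimator with values in $D$ belongs to $\mathcal S_k$. The failures cited above thus cannot be repaired in high dimensions by any choice of prior on $D$. Our main result is that, as $k\to\infty$,

$$
G_k\asymp\frac{\sqrt k\,(\log k)^{3/2}}{\log\log k},\qquad G_k^{\rm c}\asymp(\log k)^3. \tag{1.2}
$$

So only a vanishing fraction of the risk can be saved. Moreover, although the observations are independent and the restrictions are separate, pooling the observations raises the saving from a power of $\log k$ to more than $\sqrt k$. The upper bounds in (1.2) are proved in Section 3, and matching estimators are constructed in Section 4.

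Two of the tools are borrowed. The differential inequality for the bias is that of Hodges and Lehmann (1951). The combination of Hermite expansions with polynomial approximation is familiar from the estimation of nonsmooth functionals, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

Throughout, $C$ denotes a positive absolute constant which may change from line to line, $e_i$ is the $i$th unit vector, and $\mathbf 1=(1,\dots,1)^\top$.

## 2. Non-minimaxity of range-preserving estimators

Write $\delta=X+g(X)$. Let $b(\mu)=E_\mu[g]$ be the bias and $J(\mu)$ its Jacobian matrix. If $a^\top g$ is square integrable at one $\mu$, then $a^\top b$ is real analytic on $\mathbb R^k$, and differentiation under the integral gives $a^\top J(\mu)a=E_\mu[(a^\top g)\,a^\top(X-\mu)]$. Hence (1.1) is equivalent to

$$
2a^\top J(\mu)a+E_\mu[(a^\top g)^2]\le0\qquad\text{for all }\mu\in D, \tag{2.1}
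$$

and

$$
\Delta(\mu,\delta)=-2\operatorname{tr}J(\mu)-E_\mu\|g\|^2. \tag{2.2}
$$

For $\delta\in\mathcal S_k$ and $\mu\in D$, (1.1) and the Cauchy–Schwarz inequality also give

$$
\|b(\mu)\|\le1,\qquad E_\mu[(a^\top g)^2]\le4\|a\|^2,\qquad |a^\top J(\mu)a|\le2\|a\|^2. \tag{2.3}
$$

**Lemma 2.1.** *Let $a,\mu\in D$, and assume that $a^\top\delta$ is minimax. Then $f(t)=a^\top b(\mu+ta)$ is nonnegative and nonincreasing on $[0,\infty)$, and $f(t)\le2/t$ for $t>0$.*

*Proof.* By (2.1), $2f'+f^2\le0$. Thus $f$ is nonincreasing, and $(1/f)'\ge1/2$ wherever $f\ne0$. If $f$ took a negative value, it would stay negative while $1/f$ tended to $+\infty$, which is impossible. If $f(t)>0$, integration over $[0,t]$ gives $1/f(t)\ge t/2$. □

A nonnegative minimax estimator of a single mean must have a substantial bias at the origin, and these biases accumulate in a sum. The proof is a two-point argument in the spirit of Brown and Low (1996).

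**Proposition 2.1** (the means and their sum). *Assume that, for each $i$, $\delta_i(X)$ is nonnegative and minimax for $\mu_i$. Then $E_0[\delta_i]>0.309$ for each $i$. Consequently, $\sum_i\delta_i$ is not minimax for $\sum_i\mu_i$ when $k\ge11$.*

*Proof.* Put $t=3/2$ and $\gamma=0.18$, and let $E$ denote expectation at $\mu=te_i$. Lemma 2.1 gives $E[\delta_i]\ge t$, and (1.1) gives $E[\delta_i^2]\le1-t^2+2tE[\delta_i]$. Let $\ell=\exp(-tX_i+t^2/2)$, so that $E_0[\delta_i]=E[\delta_i\ell]$. Since $\delta_i\ge0$,

$$
\delta_i(1-\ell)\le\gamma\delta_i^2+\{(1-\ell)^+\}^2/(4\gamma).
$$

With $\Phi$ the standard normal distribution function,

$$
E[\{(1-\ell)^+\}^2]=\Phi(3/4)-2\Phi(-3/4)+e^{9/4}\Phi(-9/4)<0.4362 .
$$

As $2\gamma t<1$, it follows that

$$
E_0[\delta_i]\ge t-\gamma(1+t^2)-0.4362/(4\gamma)>0.309 .
$$

The risk of $\sum_i\delta_i$ at the origin therefore exceeds $(0.309k)^2$, which is larger than $k$ for $k\ge11$. □

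An admissible estimator of $\mu_i$ is nonnegative almost surely, since otherwise truncation improves it. Thus, for $k\ge11$, there is no $\delta$ such that $a^\top\delta$ is admissible and minimax for every $a$. Proposition 2.1 does not determine the critical dimension: we leave open the cases $5\le k\le10$ for $D$-valued estimators and $2\le k\le10$ for posterior means.

The next proposition shows that the failure grows with $k$, whether or not the components are minimax.

**Proposition 2.2** (size of the failure). *For every estimator $\delta$ with values in $D$, there are $\mu\in D$ and a unit vector $a$ such that $E_\mu[(a^\top\delta-a^\top\mu)^2]\ge k/192$.*

*Proof.* We may assume that all the risks are finite. Fix the coordinates of $\mu$ other than the $i$th, and let $\psi(t)$ be the mean of $\delta_i$ when $\mu_i=t$. Since $\delta_i\ge0$, the Cauchy–Schwarz inequality gives $\psi(1)^2\le e\,\psi(0)\psi(2)$. As $(7/8)^2>e(1/8)(17/8)$, we have $|\psi(t)-t|>1/8$ for some $t\in\{0,1,2\}$. The average of $\|b(\mu)\|^2$ over $\{0,1,2\}^k$ is therefore at least $k/192$. Choose $\mu$ with $\|b(\mu)\|^2\ge k/192$, and put $a=b(\mu)/\|b(\mu)\|$. □

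## 3. How much risk can be saved?

We now allow negative estimates. If $\delta\in\mathcal S_k$ and $\mu_0\in D$, then $\delta(X+\mu_0)-\mu_0$ belongs to $\mathcal S_k$, and its saving at the origin is $\Delta(\mu_0,\delta)$. This operation preserves coordinatewise estimators. It is thus enough to bound $\Delta(0,\delta)$.

In this section,

$$
n=\lceil2\log_2k\rceil,\qquad H=\sqrt n/4,\qquad \epsilon=k^{-1/2}.
$$

We use Markov's inequality: a polynomial $P$ of degree at most $d$ satisfies

$$
\max_{[0,H]}|P'|\le\frac{2d^2}{H}\max_{[0,H]}|P|. \tag{3.1}
$$

See Borwein and Erdélyi (1995) for this and for the standard properties of the Chebyshev polynomial $T_n$.

### 3.1. A first bound and the coordinatewise case

**Lemma 3.1.** *Let $Z\sim\mathcal N(0,1)$ and $f(t)=E[h(t+Z)]$, where $E[h(Z)^2]\le M^2$. The Taylor polynomial $P$ of $f$ at zero, of degree $n$, satisfies $|f-P|\le M/k^2$ on $[0,H]$.*

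*Proof.* Expanding $h$ in orthonormal Hermite polynomials gives $f(t)=\sum_jc_jt^j/\sqrt{j!}$ with $\sum_jc_j^2\le M^2$. For $j>n$ we have $H^{2j}/j!\le(eH^2/j)^j\le4^{-j}$. By the Cauchy–Schwarz inequality, the remainder is at most $M2^{-n}$. □

Let $\delta\in\mathcal S_k$ and $\mu\in D$. The function $f(t)=b_i(\mu+te_i)$ has the form in Lemma 3.1, with $h(z)=E_\mu[g_i\mid X_i=\mu_i+z]$ and $M=2$. By Lemma 2.1, $0\le f\le b_i(\mu)$. Hence (3.1) gives

$$
|J_{ii}(\mu)|\le8n^{3/2}\{b_i(\mu)+2/k^2\}.
$$

Summing over $i$, and using $\|b\|\le1$ and (2.2), we obtain

$$
\Delta(\mu,\delta)+E_\mu\|\delta-X\|^2\le Cn^{3/2}\sqrt k\qquad\text{for all }\mu\in D. \tag{3.2}
$$

Both terms on the left are nonnegative. In particular, every simultaneously minimax estimator is close to $X$ in most coordinates. By Chebyshev's inequality, the expected proportion of its components that are negative at $\mu=0$ tends to $1/2$ as $k\to\infty$.

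**Proposition 3.1** (upper bound for coordinatewise estimators). *For $k\ge2$, $G_k^{\rm c}\le C(\log k)^3$.*

*Proof.* Let $\delta\in\mathcal S_k$ be coordinatewise, and put $f(t)=\mathbf 1^\top b(t\mathbf 1)$. Then $f'(0)=\operatorname{tr}J(0)$, and Lemma 3.1 applies with $h(z)=\sum_ig_i(z)$ and $M=2k$. Lemma 2.1 gives $0\le tf(t)\le2$, so the Taylor polynomial satisfies $|tP(t)|\le C$ on $[0,H]$. Applying (3.1) twice to $tP(t)$ yields $|f'(0)|\le Cn^4/H^2\le Cn^3$. Now use (2.2). □

### 3.2. The sharp bound in the general case

The bound (3.2) is too large by a factor $\log\log k$. To remove it, we show that the bias cannot fall by a fixed fraction of $\epsilon$ within distance $1/n$ of the boundary. The proof applies (2.1) along a path of sparse priors, with coefficients $a$ that depend on the random parameter.

**Lemma 3.2.** *Let $\delta\in\mathcal S_k$ be equivariant under permutations of the coordinates. For all sufficiently large $k$,*

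$$
b_1(0)-b_1(e_1/n)\le C\epsilon/\log n .
$$

*Proof.* *Step 1: the path.* Put $L=(\log n)/4$. For $0\le\sigma\le L-1$, define

$$
t=\frac{e^\sigma}{n},\qquad u=\frac{\sigma^2}{(L-\sigma)^2},\qquad p=\frac{\epsilon u}{t}.
$$

Then $t\le n^{-3/4}$, $u\le L^2$, and $p\le1/2$ for large $k$. A dot denotes differentiation in $\sigma$. For $\sigma>0$ we have $\dot t=t$ and $\dot p=(\kappa-1)p$, where

$$
\kappa=\frac{\dot u}{u}=\frac2\sigma+\frac2{L-\sigma}=\frac2L\,(u^{1/2}+2+u^{-1/2}).
$$

Direct calculation shows that

$$
\kappa^2u\le4L^2,\qquad \kappa u\le2L^2,\qquad|\dot\kappa|u\le2L^2, \tag{3.3}
$$

and that $\kappa u\to0$ as $\sigma\to0$.

Let $\xi_1,\dots,\xi_k$ be independent Bernoulli variables with mean $p$. Let $X=t\xi+Z$, where $Z\sim\mathcal N_k(0,I)$ is independent of $\xi$, and write $E$ for expectation in this model. Define

$$
W=E[g_1],\qquad V=E[g_1\mid\xi_1=1],\qquad F=W/\epsilon,\qquad Y=(W-V)/\epsilon .
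$$

These are smooth in $\sigma>0$ and extend continuously to $\sigma=0$, with $\epsilon Y(0)=b_1(0)-b_1(e_1/n)$. We must show that $Y(0)\le C/L$. By Lemma 2.1, $V\ge0$, so $Y\le F$.

*Step 2: a differential inequality.* Put $a_j=\xi_j+\dot p$. The score of $(\xi_j,X_j)$ with respect to $\sigma$ is

$$
t\xi_jZ_j+\dot p\,\frac{\xi_j-p}{p(1-p)}=ta_jZ_j+\dot p\,\zeta_j,\qquad \zeta_j=\frac{\xi_j-p}{p(1-p)}-tZ_j .
$$

Let $s(x)=E[\zeta_1\mid X_1=x]$. With $\ell=e^{tx-t^2/2}$ and $\Lambda=1+p(\ell-1)\ge1/2$, we have $E[\xi_1\mid X_1=x]=p\ell/\Lambda$ and

$$
\Lambda s(x)=(\ell-1-tx)-ptx(\ell-1)+pt^2\ell .
$$

Thus $|s(x)|\le Ct^2e^{3|x|}$. In particular $E[s(X_1)^2]\le Ct^4$, while $E[s(X_1)]=0$.

Put $S_j=ta_jZ_j+\dot p\,s(X_j)$. Differentiate $W$ and $V$, and replace $\zeta_j$ by its conditional expectation, given $X$ in the first case and given $(X,\xi_1)$ in the second. This gives

$$
\dot W=E\Big[g_1\sum_{j\ge1}S_j\Big],\qquad p\dot V=E\Big[\xi_1g_1\Big(tZ_1+\sum_{j\ge2}S_j\Big)\Big].
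$$

On the event $\xi_1=1$ we have $tZ_1-S_1=-\dot p\{tZ_1+s(X_1)\}$. By equivariance, therefore,

$$
p\dot V+\dot p\dot W=\frac1kE\Big[(a^\top g)\Big(t\,a^\top Z+\dot p\sum_js(X_j)\Big)\Big]-\dot p\,E\big[\xi_1g_1\{tZ_1+s(X_1)\}\big]. \tag{3.4}
$$

Given $\xi$, the vector $a$ is fixed and the mean $t\xi$ lies in $D$. Hence (2.1) gives $E[(a^\top g)a^\top Z]\le-\tfrac12E[(a^\top g)^2]$. Completing the square, the first term on the right of (3.4) is at most

$$
\frac{\dot p^2}{2t}\,E[s(X_1)^2]\le C\dot p^2t^3 .
$$

In the second term, substitute $Z_1=X_1-t$ and replace $\xi_1$ by $p\ell/\Lambda\le2pe^{|X_1|}$. Its absolute value is then at most $C|\dot p|\,pt\,(E[g_1^2])^{1/2}$. By (3.2) and equivariance, $E[g_1^2]\le Cn^{3/2}\epsilon$. Dividing (3.4) by $p\epsilon$ and using (3.3), we get

$$
-\dot Y+\kappa\dot F\le C(\kappa-1)^2ut^2+C|\kappa-1|\,u\,n^{3/4}\epsilon^{1/2}\le CL^2n^{-3/2}. \tag{3.5}
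$$

*Step 3: comparison with the diagonal.* By equivariance, $F=E[\epsilon\mathbf 1^\top g]$. Let $F_0(v)=\epsilon\mathbf 1^\top b(v\epsilon\mathbf 1)$ for $v\ge0$. Since $\epsilon\mathbf 1$ is a unit vector, Lemma 2.1 and (2.3) give

$$
0\le F_0(v)\le\min(1,2/v),\qquad -2\le F_0'(v)\le0. \tag{3.6}
$$

Let $\chi^2$ be the chi-square divergence of the marginal law of $X$ from $\mathcal N_k(pt\mathbf 1,I)$, and note that $pt=u\epsilon$. If $\eta$ and $\eta'$ are independent copies of $t(\xi_1-p)$, then

$$
1+\chi^2=\big(E[e^{\eta\eta'}]\big)^k=\Big(1+\sum_{j\ge2}\frac{(E[\eta^j])^2}{j!}\Big)^k\le(1+p^2t^4)^k\le e^{u^2t^2},
$$

because $|E[\eta^j]|\le pt^2$ for $j\ge2$. For large $k$ we have $ut\le1$, so $\chi^2\le2u^2t^2$. By (2.3) and the Cauchy–Schwarz inequality, the function $r=F-F_0(u)$ satisfies

$$
|r|\le2\chi\le3ut. \tag{3.7}
$$

*Step 4: integration.* Integrate (3.5) over $(0,L-1)$ and use $Y\le F$. We obtain

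$$
Y(0)\le F(L-1)+\frac2L\int_0^\infty(v^{1/2}+2+v^{-1/2})\{-F_0'(v)\}\,dv+\Big|\int_0^{L-1}\kappa\dot r\,d\sigma\Big|+CL^3n^{-3/2}.
$$

By (3.6) and (3.7), $F(L-1)\le2/(L-1)^2+3L^2n^{-3/4}$. The integral in $v$ is bounded by an absolute constant: use $|F_0'|\le2$ on $(0,1)$, and integrate by parts on $(1,\infty)$. Integration by parts, (3.3) and (3.7) bound the integral in $\sigma$ by $CL^3n^{-3/4}$. Hence $Y(0)\le C/L$. □

**Proposition 3.2** (upper bound for all estimators). *For all sufficiently large $k$,*

$$
G_k\le C\sqrt k\,(\log k)^{3/2}/\log\log k .
$$

*Proof.* Averaging $\delta\in\mathcal S_k$ over permutations preserves (1.1) and does not decrease $\Delta(0,\delta)$, by convexity. We may thus assume that $\delta$ is equivariant. Then $b_1(0)\le\epsilon$ by (2.3).

The function $y(t)=b_1(0)-b_1(te_1)$ is nondecreasing and lies in $[0,\epsilon]$, by Lemma 2.1. Treating $t\le1/n$ by Lemma 3.2 and $t>1/n$ by the bound $y\le\epsilon$, we have

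$$
0\le y(t)\le\epsilon\,(C/\log n+nt).
$$

By Lemma 3.1, the Taylor polynomial $P$ of $y$ satisfies the same bound in absolute value on $[0,H]$, with a larger $C$. Consider the polynomial

$$
q(t)=\frac{H\{1-T_n(1-2t/H)\}}{2n^2t}.
$$

It has degree $n-1$, satisfies $q(0)=1$, and obeys $0\le q(t)\le\min\{1,H/(n^2t)\}$ on $(0,H]$. Therefore

$$
|Pq|\le\epsilon\,(C/\log n+H/n)\le C\epsilon/\log n\qquad\text{on }[0,H].
$$

Since $P(0)=0$, we have $(Pq)'(0)=y'(0)$, and (3.1) gives $y'(0)\le C\epsilon n^{3/2}/\log n$. Finally, $\Delta(0,\delta)\le2k\,y'(0)$ by (2.2). □

## 4. Estimators attaining the bounds

We construct estimators satisfying

$$
E_\mu[(a^\top g)^2]\le-a^\top J(\mu)a\qquad\text{for all }a\in\mathbb R^k,\ \mu\in D. \tag{4.1}
$$

By (2.1) and (2.2), such an estimator belongs to $\mathcal S_k$ and has $\Delta(0,\delta)\ge-\operatorname{tr}J(0)$. The method is to prescribe a suitable bias and then find a statistic with that expectation.

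**Lemma 4.1.** *There is an absolute constant $C_0>1$ with the following property. Let $n\ge1$, let $z(t)=1-e^{-t/\sqrt n}$, and let $P$ be a polynomial of degree at most $2n$ with $|P|\le M$ on $[0,1]$. Then there is a function $h$ such that, for $Z\sim\mathcal N(0,1)$ and all $t\ge0$,*

$$
E[h(t+Z)]=e^{-t}P(z(t)),\qquad E[h(t+Z)^2]\le C_0^nM^2e^{-2t}.
$$

*Proof.* Write $P(1-y)=\sum_{j=0}^{2n}c_jy^j$. By Bernstein's bound, a polynomial of degree at most $d$ that is bounded by $M$ on $[-1,1]$ is bounded by $M(|\zeta|+\sqrt{|\zeta|^2+1})^d$ at every complex $\zeta$. Hence $|P(1-y)|\le7^{2n}M$ for $|y|=1$, and Cauchy's estimate gives $|c_j|\le7^{2n}M$. Put

$$
h(x)=\sum_{j=0}^{2n}c_j\exp(-\lambda_jx-\lambda_j^2/2),\qquad \lambda_j=1+j/\sqrt n .
$$

At $x=t+Z$, the $j$th exponential has mean $e^{-\lambda_jt}$ and $L^2$ norm $e^{-\lambda_jt+\lambda_j^2/2}\le e^{-t+9n/2}$. Both assertions follow. □

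From now on, $k$ is sufficiently large, $\epsilon=k^{-1/2}$, and

$$
n=\Big\lfloor\frac{\log k}{2\log C_0}\Big\rfloor,\qquad \tau=n^{-2}.
$$

Thus $n\asymp\log k$ and $C_0^n\le1/\epsilon$. Define

$$
K(z)=\frac{1-T_n(1-2z)/T_n(1+2\tau)}{z+\tau}.
$$

This is a polynomial of degree $n-1$. Since $T_n(1+2\tau)\ge1+2n^2\tau=3$,

$$
\frac{2}{3(z+\tau)}\le K(z)\le\frac{4}{3(z+\tau)}\qquad\text{for }0\le z\le1. \tag{4.2}
$$

### 4.1. Coordinatewise estimators

Let $h$ be the function given by Lemma 4.1 for

$$
P(z)=n^{-1/2}\Big\{1+\int_z^1K(v)^2\,dv\Big\}.
$$

**Proposition 4.1** (a coordinatewise estimator). *There is an absolute constant $\alpha>0$ such that, for all sufficiently large $k$, the estimator $\delta_i=X_i+\alpha h(X_i)/k$ is simultaneously minimax and $\Delta(0,\delta)\ge(\log k)^3/C$.*

*Proof.* Let $\beta(t)=e^{-t}P(z)$, where $z=z(t)$. Then

$$
-\beta'(t)=\beta(t)+n^{-1}e^{-t}(1-z)K(z)^2,
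$$

and (4.2) gives $n^{-1/2}\le P(z)\le Cn^{-1/2}K(z)$.

If $t\le\sqrt n$, then $1-z\ge1/e$, so $\beta^2\le-C\beta'$. If $t>\sqrt n$, then $z>1/2$ and $\beta\le C$, which gives the same inequality. Moreover, for large $k$,

$$
k^{-1}E[h(t+Z)^2]\le C\epsilon n^3e^{-2t}\le\beta(t)\le-\beta'(t).
$$

By independence and the Cauchy–Schwarz inequality,

$$
E_\mu[(a^\top g)^2]\le\frac{\alpha^2}{k}\sum_ia_i^2\Big\{\frac{E_\mu[h(X_i)^2]}{k}+\beta(\mu_i)^2\Big\}\le-C\alpha\,a^\top J(\mu)a .
$$

Thus (4.1) holds for small $\alpha$. Finally, $-\operatorname{tr}J(0)=-\alpha\beta'(0)\ge4\alpha n^3/9$ by (4.2). □

### 4.2. Estimators which pool the observations

To gain more, we multiply each correction by a product over the other coordinates, whose expectation becomes small once the means move away from the origin. Its derivatives supply a negative rank-one term in $J$, which offsets the accumulation of bias.

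Put $L=\log n$, and define

$$
P(z)=\int_0^z\Big\{\frac{K(v)}{L^2}+\frac{\tau K(v)^2}{L}\Big\}dv,\qquad \rho(t)=P(z(t)).
$$

**Lemma 4.2.** *For large $n$ and all $t\ge0$, we have $0\le\rho(t)\le1$, $\rho'(t)\ge0$, and*

$$
\rho(t)^2\le C(1-e^{-t})\{1+\rho'(t)\},\qquad \rho'(0)\ge\frac{4n^{3/2}}{9L}.
$$

*Proof.* By (4.2), $0\le P'\le C/(L\tau)$ on $[0,1]$, and $P(1)\le C/L$. Hence

$$
0\le P(z)\le\frac{Cz}{L(z+\tau)},
$$

so $0\le\rho\le1$ for large $n$. This also settles the first displayed inequality for $t\ge1$. For $t\le1$, we have $z\le t/\sqrt n$ and

$$
\rho'(t)=\frac{(1-z)P'(z)}{\sqrt n}\ge\frac{1}{CL^2\sqrt n\,(z+\tau)}.
$$

It follows that $\rho^2\le C\sqrt n\,z\rho'\le Ct\rho'$. The last assertion follows from $\rho'(0)\ge\tau K(0)^2/(L\sqrt n)$. □

Let $h_1(x)=e^{-x-1/2}$, and let $h_2$ be the function given by Lemma 4.1 for this $P$, with $M=1$. For $r=1,2$, define

$$
w_r(x)=1-r\epsilon\{1-h_1(x)\},\qquad g_i^{(r)}(X)=\epsilon\,h_r(X_i)\prod_{j\ne i}w_r(X_j).
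$$

**Proposition 4.2** (an estimator of the optimal order). *There are absolute constants $\alpha,\gamma>0$ such that, for all sufficiently large $k$, the estimator*

$$
\delta=X+\alpha\{g^{(1)}-\gamma g^{(2)}\}
$$

*is simultaneously minimax and $\Delta(0,\delta)\ge\sqrt k\,(\log k)^{3/2}/(C\log\log k)$.*

*Proof.* Fix $\mu\in D$ and $a\in\mathbb R^k$, and write $q_i=e^{-\mu_i}$, $\rho_i=\rho(\mu_i)$ and $\rho_i'=\rho'(\mu_i)$. All $O(\cdot)$ terms below have absolute constants. We have

$$
E_\mu[h_1(X_i)]=q_i,\qquad E_\mu[h_2(X_i)]=q_i\rho_i,\qquad E_\mu[h_r(X_i)^2]\le q_i^2/\epsilon .
$$

Put

$$
m_{ri}=E_\mu[w_r(X_i)]=1-r\epsilon(1-q_i)\in[1/2,1],\qquad \Pi_r=\prod_im_{ri},\qquad U=\epsilon\sum_i(1-q_i).
$$

Since $\Pi_2\le\Pi_1^2$ and $\Pi_1\le e^{-U}$,

$$
(1+U)\Pi_2\le\Pi_1\le1. \tag{4.3}
$$

Define also

$$
N=\epsilon\sum_ia_i^2q_i,\qquad N'=\epsilon\sum_ia_i^2q_i\rho_i',\qquad A=\epsilon\sum_ia_iq_i,\qquad B=\epsilon\sum_i|a_i|q_i\rho_i .
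$$

The Cauchy–Schwarz inequality and Lemma 4.2 give

$$
\epsilon^2\sum_i|a_i|q_i\le(\epsilon N)^{1/2},\qquad B^2\le(N+N')\,\epsilon\sum_i\frac{q_i\rho_i^2}{1+\rho_i'}\le CU(N+N'). \tag{4.4}
$$

In particular, $A_r=\epsilon\sum_ia_iq_i/m_{ri}$ equals $A+O\{(\epsilon N)^{1/2}\}$.

We first evaluate the Jacobian $J^{(r)}$ of $E_\mu[g^{(r)}]$. Since $\partial m_{ri}/\partial\mu_i=-r\epsilon q_i$,

$$
a^\top J^{(1)}a=\Pi_1\Big\{-\epsilon\sum_i\frac{a_i^2q_i}{m_{1i}}-A_1^2+\epsilon^2\sum_i\frac{a_i^2q_i^2}{m_{1i}^2}\Big\}\le-\frac12\Pi_1(N+A^2)
$$

for large $k$. Similarly,

$$
\begin{aligned}
a^\top J^{(2)}a&=\Pi_2\Big\{\epsilon\sum_i\frac{a_i^2q_i(\rho_i'-\rho_i)}{m_{2i}}-2A_2\,\epsilon\sum_i\frac{a_iq_i\rho_i}{m_{2i}}+2\epsilon^2\sum_i\frac{a_i^2q_i^2\rho_i}{m_{2i}^2}\Big\}\\
&\ge\Pi_2\{N'-2N-4|A_2|B\}.
\end{aligned}
$$

By (4.4), $4|A_2|B\le(N+N')/2+CUA_2^2$. Together with (4.3), this yields

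$$
a^\top J^{(2)}a\ge\tfrac12\Pi_2N'-C\Pi_1(N+A^2).
$$

We can therefore fix an absolute constant $\gamma\in(0,1)$ such that

$$
-a^\top\{J^{(1)}-\gamma J^{(2)}\}a\ \ge\ Q:=\frac14\Pi_1(N+A^2)+\frac\gamma2\Pi_2N'. \tag{4.5}
$$

We next bound the second moments. Let

$$
v_{ri}=E_\mu[w_r(X_i)^2]=m_{ri}^2+r^2\epsilon^2(e-1)q_i^2 .
$$

Then $v_{ri}=1+O(\epsilon)$, and $\prod_iv_{ri}\le C\Pi_r^2$ because $k\epsilon^2=1$. Put $d_{ri}=E_\mu[h_r(X_i)w_r(X_i)]$. By independence,

$$
E_\mu[(a^\top g^{(r)})^2]\le\Big(\prod_iv_{ri}\Big)\Big\{\epsilon^2\sum_i\frac{a_i^2E_\mu[h_r(X_i)^2]}{v_{ri}}+\Big(\epsilon\sum_i\frac{a_id_{ri}}{v_{ri}}\Big)^2\Big\}.
$$

The first term in braces is at most $CN$. For the second, note that

$$
d_{ri}=m_{ri}E_\mu[h_r(X_i)]+r\epsilon\operatorname{Cov}_\mu\{h_r(X_i),h_1(X_i)\}.
$$

Thus $d_{1i}=q_i\{1+O(\epsilon)\}$ and $|d_{2i}|\le q_i\rho_i+C\epsilon^{1/2}q_i$. Using (4.3) and (4.4), we obtain

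$$
\begin{aligned}
E_\mu[(a^\top g^{(1)})^2]&\le C\Pi_1^2(N+A^2)\le CQ,\\
E_\mu[(a^\top g^{(2)})^2]&\le C\Pi_2^2(N+B^2)\le C\Pi_2(N+N')\le CQ .
\end{aligned}
$$

For $g=\alpha\{g^{(1)}-\gamma g^{(2)}\}$, we now have $E_\mu[(a^\top g)^2]\le C\alpha^2Q$ and, by (4.5), $-a^\top J(\mu)a\ge\alpha Q$. Hence (4.1) holds for a sufficiently small absolute constant $\alpha$.

Finally, take $\mu=0$ and $a=e_i$ in (4.5). Then $\Pi_2=1$ and $N'=\epsilon\rho'(0)$. Summing over $i$ and using Lemma 4.2,

$$
\Delta(0,\delta)\ge-\operatorname{tr}J(0)\ge\frac{\alpha\gamma}{2}\sqrt k\,\rho'(0)\ge\frac{2\alpha\gamma}{9}\cdot\frac{\sqrt k\,n^{3/2}}{\log n}.
$$

Since $n\asymp\log k$, the proof is complete. □

Propositions 3.2 and 4.2 establish the first relation in (1.2), and Propositions 3.1 and 4.1 establish the second. These results determine orders of growth only. We have not identified the constants, and the estimators above are not proposed for moderate $k$.
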